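# On the universality of an adaptive learning dynamics in traffic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the payoff-based Logit learning dynamics of Cominetti, Melo and Sorin reacts when a stable traffic game is enlarged with routes that no driver should take. Start from any game with two drivers, unequal Logit parameters and some congestion, which satisfies their condition for global convergence. By adding strictly dominated routes with large congestion jumps, we obtain a local attractor on which the mean field dynamics is $C^1$-close to the product of any prescribed smooth flow on a closed manifold with a linear flow on a torus. The construction survives small changes of all parameters, and the stochastic process approaches the attractor with positive probability from every initial state. In particular, this procedure has chaotic attractors in some potential games, even though its step sizes vanish. We also show that a horseshoe occurs in some games with only four routes.

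## 1 Introduction

Congestion games have an exact potential [20], and this is the usual reason to expect that drivers who learn from experience will settle down. Smoothed best response dynamics, for instance, admit a perturbed potential as a Lyapunov function [16]. The known examples of chaotic learning in congestion games [7, 10, 18] rely on large step sizes, and their continuous time limits converge.

Cominetti, Melo and Sorin [8] proposed a procedure that uses very little information. Each driver keeps an estimate of the travel time of every route, chooses a route by a Logit rule, and revises only the estimate of the route taken. They proved global convergence when the Logit parameters times the congestion jumps are small. Bravo [5] studied a variant with route-dependent step sizes. Dumett and Cominetti [9] treated arbitrary parameters for two drivers and two routes. They showed that the sign of one determinant decides linear stability, and that two rest points can merge in a fold. For larger games they report simulations that converge. Outside the class of traffic games, revising one estimate at a time is known to couple the players [2], and with discounting it can generate cycles in the prisoner's dilemma [13].

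A real network contains many detours that are slower when empty than the main routes when full. A Logit driver almost never takes them, so one would expect the analysis of the main routes to remain valid. In this paper we ask whether it does, and if not, what the detours can do.

We find that they can produce essentially any dynamics. Take a two-driver game with unequal Logit parameters and some congestion, covered by the convergence theorem of [8], and a smooth vector field $f$ on a closed manifold. Adding dominated routes creates a local attractor that reproduces $f$, up to a small error and some extra rotating phases. The new routes have large congestion jumps, and the motion on the attractor is slow and of small amplitude.

The closest published result that we know is due to Andrade, Frongillo and Piliouras [1]. Following Smale [22], they approximate arbitrary flows on bounded time intervals by replicator dynamics, using an unrestricted payoff matrix. Here the game has an exact potential, there are only two cost parameters per route, and the conclusion concerns attractors. The routes interact only through the two Logit normalizations, so the entries of $f$ cannot be written into a payoff matrix. We instead send all the variables through one scalar signal, at different frequencies.

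Realizing prescribed dynamics on invariant manifolds is an established method [12, 24]. Related ideas are the realization of multiple Hopf normal forms in delay equations [6], the design of oscillatory modes around one scalar nonlinearity [14], and Tao's quadratic circuits [23].

In §2 we recall the model and define what it means to reproduce a vector field. In §3 we show that one dominated route creates a fold, and that further routes turn the dynamics near this fold into a linear system with one quadratic feedback. In §4.1 and §4.2 we prove that such systems are universal. The main theorem is in §4.3, and §4.4 treats four routes.

## 2 Adaptive dynamics with two drivers

Two drivers choose among a finite set $R$ of parallel routes. Route $r$ takes time $c_r$ with one driver and $c_r+\delta_r$ with both, where $\delta_r\ge0$. The drivers hold estimates $x_r$ and $y_r$, and choose independently with probabilities
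$$p_r=e^{\beta_1(F_1-x_r)},\qquad q_r=e^{\beta_2(F_2-y_r)},$$
where $\beta_1,\beta_2>0$ and
$$F_1=-\beta_1^{-1}\log\sum_r e^{-\beta_1x_r},\qquad F_2=-\beta_2^{-1}\log\sum_r e^{-\beta_2y_r}.$$
On day $n$ each driver moves the estimate of the chosen route a fraction $\alpha_n\in(0,1)$ of the way to the observed time. We assume $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. The mean field dynamics of this process is
$$\dot x_r=p_r(c_r+\delta_rq_r-x_r),\qquad \dot y_r=q_r(c_r+\delta_rp_r-y_r).\tag{1}$$
Put $\nu=\beta_1\beta_2$ and $\Delta=\max_r\delta_r$. Our starting games satisfy
$$0<\max(\beta_1,\beta_2)\,\Delta<2.\tag{2}$$
By [8, Theorem 10], (1) then has a unique rest point, which is a global attractor. This point is linearly stable, because the Jacobian there has a negative, strictly dominant diagonal.

### 2.1 Reproducing a vector field

Let $\Psi$ be a $C^1$ map that restricts to a diffeomorphism of a closed $C^1$ submanifold $K$. Write $D^\perp\Psi$ for the induced map on normal spaces. We call $K$ *normally attracting* if, after replacing $\Psi$ by an iterate,
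$$\|D^\perp\Psi(z)\|<\min\big\{1,\ \|(D\Psi(z)|_{T_zK})^{-1}\|^{-1}\big\}\qquad\forall z\in K.\tag{3}$$
This does not depend on the metric. For a flow we apply the definition to a time-$T$ map.

We use the persistence theorem of [11, 15], which also holds for non-invertible maps [3]. It provides a neighborhood $U$ of $K$ such that every map $\tilde\Psi$ sufficiently $C^1$-close to $\Psi$ has a normally attracting manifold $\tilde K$, which is $C^1$-close to $K$ and attracts $U$ uniformly.

The manifold $\tilde K$ is invariant under every flow that commutes with $\tilde\Psi$. Indeed, its image after a short time is a compact $\tilde\Psi$-invariant subset of $U$, and so lies in $\tilde K$.

**Definition.** Let $f$ be a smooth vector field on a closed manifold $\mathcal N$, which we embed in $(0,\infty)^d$. A smooth system *$\eta$-reproduces $f$ on $K$* if $K$ is a normally attracting manifold and the following holds. There are a flat torus $\mathbb T$ and a smooth map $(Y,\Theta)$, defined near $K$, which sends $K$ diffeomorphically onto $\mathcal N\times\mathbb T$, such that on $K$
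$$\sigma\dot Y=f(Y)+e_1(Y,\Theta),\qquad \sigma\dot\Theta=\Omega+e_2(Y,\Theta),\qquad \|(e_1,e_2)\|_{C^1}<\eta,$$
for some constants $\sigma>0$ and $\Omega$.

By persistence, this property is open under $C^1$ perturbations of the system. The next lemma, a form of the usual reduction and averaging principles, shows that it also survives singular perturbations. Here and in all rescaled equations below, $o(1)$ denotes terms that tend to zero with their first derivatives, uniformly on compact sets.

**Lemma 1.** *Consider, for $\varepsilon\to0$, the systems*
$$u'=\varepsilon^{-1}\mathcal Lu+\mathcal F(u,v)+o(1),\qquad v_j'=\Lambda_j\big(\mathcal G_j(u,v_j)+o(1)\big),\tag{4}$$
*with finitely many blocks $v_j$ and rates $\Lambda_j\to\infty$. Assume that $\mathcal G_j(u,0)=0$, and that $D_{v_j}\mathcal G_j(u,0)$ has negative definite symmetric part for some fixed Euclidean norm. Suppose that $\mathcal F(\cdot,0)$ $\eta$-reproduces $f$ on $K$. Suppose also that either $\mathcal L=0$, or $e^{t\mathcal L}$ is a $2\pi$-periodic group of rotations which commutes with $\mathcal F(\cdot,0)$, preserves $K$ and $Y$, and translates $\Theta$ at constant speed.*

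*Then for small $\varepsilon$ the system (4) $\eta$-reproduces $f$, with the same functions $(Y,\Theta)$ of $u$, on a manifold $K_\varepsilon$ that converges to $K\times\{0\}$.*

*Proof.* Let $\phi_t$ be the flow of $\mathcal F(\cdot,0)$. Choose $T$ such that $\phi_T$ satisfies (3), and multiples $T_\varepsilon$ of $2\pi\varepsilon$ with $T_\varepsilon\to T$. Passing to the frame rotating with $e^{t\mathcal L/\varepsilon}$ removes the term in $\mathcal L$. It changes neither $\mathcal F(\cdot,0)$ nor the time-$T_\varepsilon$ map, and all other terms keep their bounds.

Near $K\times\{0\}$ the symmetric part of $D_{v_j}\mathcal G_j$ is at most $-c<0$, and $|D_u\mathcal G_j|\le C|v_j|$. For solutions starting close to this set we get $|v_j(t)|\le Ce^{-c\Lambda_jt}+o(1)$. Gronwall's inequality then gives $u(t)\to\phi_t(u(0))$ uniformly on bounded time intervals.

Let $(\hat u,\hat v)$ solve the variational equation with initial length one. Then
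$$|\hat v_j(t)|\le e^{-c\Lambda_jt}\Big(1+C\Lambda_jt\sup_{[0,t]}|\hat u|\Big)+o(1)\sup_{[0,t]}\big(|\hat u|+|\hat v|\big).$$
Hence $|\hat v|\le C(1+\sup|\hat u|)$, and Gronwall's inequality bounds $\hat u$. It follows that $\hat v(t)\to0$ boundedly for $t>0$, and so $\hat u(t)\to D\phi_t\,\hat u(0)$.

Thus the time-$T_\varepsilon$ map converges in $C^1$ to $(u,v)\mapsto(\phi_T(u),0)$, for which $K\times\{0\}$ is normally attracting. Persistence gives $K_\varepsilon$, which is invariant under the flow of (4). The term in $\mathcal L$ only adds a constant to $\Omega$. Since $K_\varepsilon\to K\times\{0\}$ in $C^1$, the errors $(e_1,e_2)$ converge in $C^1$ to those of $\mathcal F(\cdot,0)$. ∎

## 3 Degenerate rest points and rarely used routes

From now on we label the drivers so that $\beta_1<\beta_2$. Let $X=(x_r,y_r)_{r\in R}$. Suppose that new routes are added, and that the drivers take them with total probabilities $s=(s_1,s_2)$. The probabilities of the old routes are then multiplied by $1-s_1$ and $1-s_2$, so that
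$$\dot X=\mathsf D(X,s)H(X,s),\qquad H=(c_r+\delta_rq_r-x_r,\ c_r+\delta_rp_r-y_r)_{r\in R}.\tag{5}$$
Here $\mathsf D$ is the diagonal matrix of these reduced probabilities.

### 3.1 Admissible folds

Consider a rest point, with $s=0$, at which $D_XH$ has a null vector $\xi$. Let $\hat p,\hat q,m_1,m_2$ be the derivatives of $p,q,F_1,F_2$ along $\xi$. Then
$$\xi=(\delta_r\hat q_r,\delta_r\hat p_r)_r,\qquad m_1=\sum_r\delta_rp_r\hat q_r,\qquad m_2=\sum_r\delta_rq_r\hat p_r.$$
We have $D_XH=-I-\mathsf M\Sigma$, where $-\Sigma$ is the derivative of $(p,q)$ and $\mathsf M(p,q)=(\delta_rq_r,\delta_rp_r)_r$. Both matrices are symmetric, so $\ell=\Sigma\xi=-(\hat p,\hat q)$ is a left null vector. Direct substitution gives
$$\ell\cdot\partial_{s_i}H=m_i,\qquad \tau:=\ell\cdot\mathsf D^{-1}\xi=-\sum_r\delta_r\hat p_r\hat q_r\Big(\frac1{p_r}+\frac1{q_r}\Big).\tag{6}$$

We call the rest point an *admissible fold* if:

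- **(F1)** zero is a simple eigenvalue of the Jacobian of (1), and the other eigenvalues have negative real part;
- **(F2)** $\kappa:=\frac12\ell\cdot D_X^2H(\xi,\xi)\ne0$;
- **(F3)** $\ell\cdot\partial H/\partial c_*\neq0$ for some route $*$;
- **(F4)** $m_1m_2>0$.

Conditions (F2) and (F3) are the usual nondegeneracy conditions for a fold. They are preserved when variables are eliminated by the implicit function theorem. Condition (F1) implies $\tau\ne0$. By (F4), the function
$$\Gamma(\theta)=\beta_2\,\theta m_1(\theta m_1-m_2)/\tau,\qquad\theta>0,$$
has range $\mathcal I=\tau^{-1}[-\beta_2m_2^2/4,\infty)$, which is a neighborhood of zero.

### 3.2 Creating a fold with one dominated route

Let the game satisfy (2), with rest point $\bar X$. For small $s$, the equation $H(X,s)=0$ has a smooth solution $X(s)$ near $\bar X$. Let $F_i(s)$ be the value of $F_i$ in the enlarged game, that is, its value for the old routes at $X(s)$ plus $\beta_i^{-1}\log(1-s_i)$. These functions are smooth near $s=0$.

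**Lemma 2.** *The numbers $\bar m_i=\partial F_i/\partial s_2(0)$ satisfy $\bar m_1\bar m_2>0$.*

*Proof.* Differentiate $\log p_r=\beta_1(F_1-c_r-\delta_rq_r)$, and its analogue for $q_r$, with respect to $s_2$. The derivatives satisfy
$$\hat p_r=\beta_1p_r(\bar m_1-\delta_r\hat q_r),\quad \hat q_r=\beta_2q_r(\bar m_2-\delta_r\hat p_r),\quad \sum\hat p_r=0,\quad\sum\hat q_r=-1.$$
With $\rho_r=\nu\delta_r^2p_rq_r$ this gives
$$(1-\rho_r)\hat p_r=\beta_1p_r\bar m_1-\nu\delta_rp_rq_r\bar m_2.\tag{7}$$
Since $\rho_r<4p_rq_r$ and $\sum\sqrt{p_rq_r}\le1$, at most one route has $\rho_r\geq1$.

The numbers $\bar m_1,\bar m_2$ are not both zero. Otherwise $\hat p_r=\hat q_r=0$ whenever $\rho_r\neq1$. Then $\sum\hat p_r=0$ would force $\hat p=0$ and hence $\hat q=0$, which is impossible.

If some $\rho_r=1$, the claim follows from (7). If not, summing (7) after division by $1-\rho_r$ gives $\beta_1A\bar m_1=\nu B\bar m_2$, where
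$$A=\sum_r\frac{p_r}{1-\rho_r},\qquad B=\sum_r\frac{\delta_rp_rq_r}{1-\rho_r}.$$
When all $\rho_r<1$, both sums are positive.

Suppose finally that one route has $\rho_r>1$. Call its probabilities $P,Q$, and put $P'=1-P$, $Q'=1-Q$. Then $4P'Q'<1<4PQ$, and $\sqrt\nu\,\Delta<2$ yields
$$A<\frac{P'}{1-4P'Q'}-\frac{P}{4PQ-1},\qquad \sqrt\nu\,B<\frac{2P'Q'}{1-4P'Q'}-\frac{2PQ}{4PQ-1}.$$
The first bound is non-positive because $4PP'\le1$. The second is non-positive because $PQ+P'Q'\ge2\sqrt{PP'QQ'}\ge8PP'QQ'$. So $A$ and $B$ again have the same sign. ∎

**Proposition 1.** *One can add a route $*$, with $c_*$ arbitrarily large, so that the enlarged game has an admissible fold for which $*$ satisfies (F3). At this fold $x_*>y_*$, the probabilities of $*$ are arbitrarily small, and $X$ is arbitrarily close to $\bar X$.*

*Proof.* After eliminating $X=X(s)$, the rest points solve
$$\begin{aligned}E_1&:=c_*+\delta_*s_2+\beta_1^{-1}\log s_1-F_1(s)=0,\\ E_2&:=c_*+\delta_*s_1+\beta_2^{-1}\log s_2-F_2(s)=0.\end{aligned}$$
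We choose $s$ and solve these equations for $(c_*,\delta_*)$. Let $s_2\to0$, and put $L=\log(1/s_2)$ and $b=\beta_1^{-1}-\beta_2^{-1}>0$. Take $s_1=as_2/L^2$, with $a$ in a compact interval of positive numbers around $1/(\nu b^2)$. Then
$$\delta_*\sim bL/s_2,\qquad c_*\sim L/\beta_2,\qquad x_*-y_*=\delta_*(s_2-s_1)>0.$$
Moreover,
$$D_sE=\begin{pmatrix}1/(\beta_1s_1)&\delta_*\\ \delta_*&1/(\beta_2s_2)\end{pmatrix}+O(1),\qquad \det D_sE=\frac{L^2}{s_2^2}\Big(\frac1{\nu a}-b^2+o(1)\Big).$$
By the intermediate value theorem we can choose $a$ so that the determinant vanishes.

The right and left null vectors then have the form $(\zeta,1)$ and $(\zeta',1)$, with $\zeta\sim\zeta'\sim-1/(\beta_2bL)$. Since $1+\zeta'\neq0$, (F3) holds. The second derivative of $E$ along the right null vector, paired with the left one, is
$$-\frac{\zeta'\zeta^2}{\beta_1s_1^2}-\frac1{\beta_2s_2^2}+O(1).$$
Its first term has order $L/s_2^2$ and dominates, which proves (F2). Also $m_i=\zeta\,\partial_{s_1}F_i+\partial_{s_2}F_i\to\bar m_i$, so (F4) follows from Lemma 2.

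It remains to check (F1). Let $J$ be the new Jacobian and $J_0$ the stable Jacobian at $\bar X$. The old rows of $J$ converge to $(J_0\mid0)$. The two new rows have diagonal entries $-s_1$ and $-s_2$, and their other entries are $O(\delta_*s_1s_2)=o(s_2)$. Therefore
$$\det(\lambda I-J)\to\lambda^2\det(\lambda I-J_0),\qquad s_2^{-2}\det(s_2\lambda I-J)\to\lambda(\lambda+1)\det(-J_0).$$
All but two eigenvalues approach those of $J_0$, and one of the remaining two is asymptotic to $-s_2$. The last one must be the zero eigenvalue. ∎

### 3.3 The dynamics near a fold

The estimate of a rarely used route changes slowly, so the route acts as a memory. We show that $N$ such routes give rise to the system
$$w'=w^2+a_0w+\sum_{k=1}^Ng_ka_kv_k,\qquad v_k'=a_k(w-v_k).\tag{8}$$

**Proposition 2.** *Consider a game with $\beta_1<\beta_2$ and an admissible fold $X_0$. Fix $a_0\in\mathbb R$, $a_k>0$ and $g_k\in\mathcal I$. For small $\varepsilon$ one can add $N$ routes, and change $c_*$ by $o(1)$, so that (1) takes the form (4) in suitable affine coordinates and in the time $\varepsilon t$. In this form $\mathcal L=0$ and $\mathcal F(\cdot,0)$ is the field (8).*

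*As $\varepsilon\to0$ we have $c_k\to\infty$. On bounded sets of the new coordinates, $X\to X_0$, $s\to0$ and $x_k<y_k$.*

*Proof.* Choose $\theta_k>0$ with $\Gamma(\theta_k)=g_k$, and fix the reference estimates
$$\bar y_k=F_2(X_0)-\beta_2^{-1}\log(\varepsilon a_k),\qquad \bar x_k=\bar y_k-\theta_k/\beta_1.$$
Freezing the new estimates at these values in (5) gives a vector field $G_\varepsilon(X;c_*)$. It converges, with all its derivatives, to the field of the given game.

By (F1)–(F3), the equations $G_\varepsilon=0$ and $\det D_XG_\varepsilon=0$ have a solution $(X_\varepsilon,c_\varepsilon)$ that converges to the given fold. Choose right and left null vectors $\xi_\varepsilon\to\xi$ and $\ell_\varepsilon\to\mathsf D^{-1}\ell$.

Let $\bar p_k,\bar q_k$ be the probabilities at $(X_\varepsilon,\bar x,\bar y)$. Then $\bar q_k\sim\varepsilon a_k$, while $\bar p_k$ has order $\varepsilon^{\beta_1/\beta_2}\gg\varepsilon$. Define the new routes by
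$$\delta_k=\frac{\bar y_k-\bar x_k}{\bar p_k-\bar q_k},\qquad c_k=\bar x_k-\delta_k\bar q_k.$$
With this choice $\bar y_k=c_k+\delta_k\bar p_k$, and
$$\beta_1\delta_k\bar p_k\to\theta_k,\qquad\delta_k\bar q_k\to0,\qquad c_k\to\infty.$$
Finally put $c_*=c_\varepsilon+\varepsilon^2\mu/(\ell\cdot\partial_{c_*}H)$, with $\mu$ to be chosen.

Introduce coordinates by
$$X=X_\varepsilon+\varepsilon w\xi_\varepsilon+\varepsilon^{3/2}V,\qquad y_k=\bar y_k+\varepsilon\theta_km_1v_k,\qquad x_k=\bar x_k+\varepsilon\delta_k\bar q_kZ_k,$$
where $V\in\ker\ell_\varepsilon$, a space that we identify with its limit. The function $F_i$ differs from its reference value by $\varepsilon(m_iw+o(1))$. Hence
$$\frac{p_k}{\bar p_k}=1+\varepsilon\big(\beta_1m_1w+o(1)\big),\qquad \frac{q_k}{\bar q_k}=1+\varepsilon\big(\beta_2(m_2w-\theta_km_1v_k)+o(1)\big).$$
In the time $\varepsilon t$, the equations of the new routes become
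$$v_k'=a_k(w-v_k)+o(1),\qquad Z_k'=\frac{\bar p_k}{\varepsilon}\big(\beta_2(m_2w-\theta_km_1v_k)-Z_k+o(1)\big).$$

At a given $X$, the totals $s_1$ and $s_2$ exceed their frozen values by
$$-\varepsilon^2\Big(\sum_ka_k\theta_kZ_k+o(1)\Big)\qquad\text{and}\qquad-\varepsilon^2\Big(\beta_2m_1\sum_ka_k\theta_kv_k+o(1)\Big).$$
We expand (5), apply $\ell_\varepsilon$ and use (6). The term linear in $V$ is annihilated exactly, and we obtain
$$\tau w'=\mu+\kappa w^2-m_1\sum_ka_k\theta_k(Z_k+\beta_2m_2v_k)+o(1).$$
The complementary component satisfies $V'=\varepsilon^{-1}(J^sV+o(1))$, where $J^s$ is the stable block in (F1).

Take as fast variables $V$ and the differences $Z_k-\beta_2(m_2w-\theta_km_1v_k)$. Since $\bar p_k/\varepsilon\to\infty$, the system has the form (4). When the fast variables vanish,
$$w'=\frac{\mu+\kappa w^2}\tau-\frac{\beta_2m_1m_2}\tau\Big(\sum_ka_k\theta_k\Big)w+\sum_k\Gamma(\theta_k)a_kv_k.$$
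A common rescaling of $w$ and the $v_k$ makes the quadratic coefficient one. A common translation then makes the coefficient of $w$ equal to $a_0$. We choose $\mu$ to cancel the constant term. ∎

## 4 Arbitrary dynamics in traffic games

Throughout this section $f$ is a smooth vector field on a closed manifold $\mathcal N\subset(0,\infty)^d$, and $\eta>0$.

### 4.1 Resonant oscillators

Let $\mathcal S$ be a finite set of positive integers. For $n\in\mathcal S$ let $\mu_n,b_n\in\mathbb C$, with $b_n\ne0$. Quantities indexed by $-n$ are the conjugates of those indexed by $n$. Consider
$$\dot z_n=\mu_nz_n+b_n\sum_{\substack{n',n''\in\pm\mathcal S\\ n'+n''=n}}z_{n'}z_{n''},\qquad n\in\mathcal S.\tag{9}$$
This system commutes with the rotations $z_n\mapsto e^{int}z_n$.

**Proposition 3.** *Some system (9) $\eta$-reproduces $f$, in such a way that these rotations preserve $K$ and $Y$ and translate $\Theta$ at constant speed.*

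*Proof.* We first reproduce $f$ by equations for squared amplitudes, and then embed these equations in (9).

Let $Y(J)$ be the nearest point of $\mathcal N$ to $J$. For large $C$, the manifold $\mathcal N$ is normally attracting for $\hat f(J)=f(Y(J))-C(J-Y(J))$, and $\hat f=f$ on $\mathcal N$. Extend $\hat f$ smoothly to a compact cube $\mathcal Q\subset(0,\infty)^d$ whose interior contains $\mathcal N$.

Put $\chi(I)=1-(1+I)^{-2}$. Its inverse on $(0,1)$ is $h(t)=(1-t)^{-1/2}-1$. The functions $h\circ l$, with $l:\mathcal Q\to(0,1)$ affine, span a dense subspace of $C^1(\mathcal Q)$. This is a classical argument [19]. Neither $h$ nor any of its derivatives vanishes at $\frac12$. Differentiating $h(\frac12+t\langle a,J\rangle)$ at $t=0$ therefore puts all powers of linear forms, and hence all polynomials, in the closed span.

We can thus approximate each $\hat f_j/J_j$ by a sum $\sum_k\gamma_{jk}h(l_k(J))$, with all $\gamma_{jk}\neq0$. Write $l_k(J)=l_{k0}+\sum_jl_{kj}J_j$, and consider
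$$\dot J_j=J_j\sum_k\gamma_{jk}I_k,\qquad \dot I_k=\Lambda I_k\big(l_k(J)-\chi(I_k)\big).\tag{10}$$
Apply Lemma 1 with the fast variables $\log I_k-\log h(l_k(J))$. For a good enough approximation and large $\Lambda$, system (10) $\eta/2$-reproduces $f$ on a manifold $K_0$, with trivial torus. All the $J_j$ and $I_k$ are positive on $K_0$. We now fix $\Lambda$.

Assign distinct powers of ten $n_j$ and $n_k'$ to the indices $j$ and $k$. Let $\mathcal S$ consist of the frequencies
$$n_j,\qquad n'_k,\qquad n_j+n'_k,\qquad 2n'_k,\qquad 3n'_k,$$
and call the corresponding variables $A_j,B_k,S_{jk},U_k,W_k$. Comparing decimal digits shows that the only sums of two elements of $\mathcal S$ that lie in $\mathcal S$ are $n_j+n_k'$, $n'_k+n'_k$ and $n_k'+2n_k'$. With $\zeta_{jk}=l_{kj}/4+i\gamma_{jk}$, the following is therefore an instance of (9):
$$\begin{aligned}
\dot A_j&=-\tfrac i2\sum_kS_{jk}\bar B_k,\\
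\dot B_k&=\Lambda\Big(\tfrac12l_{k0}B_k+2\sum_jS_{jk}\bar A_j+2U_k\bar B_k+2W_k\bar U_k\Big),\\
\dot S_{jk}&=\Lambda'(-S_{jk}+\zeta_{jk}A_jB_k),\\
\dot U_k&=\Lambda'(-U_k-\tfrac12B_k^2-\bar B_kW_k),\\
\dot W_k&=\Lambda'(-W_k+B_kU_k).
\end{aligned}\tag{11}$$

For fixed $(A,B)$ the last three equations are affine. Their linear part is $\Lambda'$ times the sum of $-\mathrm{Id}$ and a skew-Hermitian matrix. With $J_j=|A_j|^2$ and $I_k=|B_k|^2$, their equilibrium is
$$S_{jk}=\zeta_{jk}A_jB_k,\qquad U_k=-\frac{B_k^2}{2(1+I_k)},\qquad W_k=B_kU_k.$$
At this equilibrium $U_k\bar B_k+W_k\bar U_k=-\frac14\chi(I_k)B_k$. Substituting in the first two equations gives a reduced system for $(A,B)$. In it, $(J,I)$ obeys exactly (10), and the speeds of the arguments depend only on $(J,I)$.

Put $\Theta=\varsigma(\arg A,\arg B)$, with values in the flat torus $\mathbb T$ whose sides have length $2\pi\varsigma$. Then $\dot\Theta=O(\varsigma)$ in $C^1$. For small $\varsigma$, inequality (3) thus passes from $K_0$ to $K_0\times\mathbb T$, and the reduced system $\eta$-reproduces $f$.

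Now let $\Lambda'\to\infty$ and apply Lemma 1, taking as fast variables the deviations of $(S,U,W)$ from their equilibrium. The resulting manifold is invariant under the rotations, since these commute with (11). The claims on $Y$ and $\Theta$ are clear from their definitions. ∎

### 4.2 One quadratic feedback suffices

To obtain (9) from (8) we must prescribe the poles and residues of a transfer function whose zeros are real and negative. The next lemma provides the required freedom.

**Lemma 3.** *Given nonzero complex numbers $(\omega_n)_{n\in\mathcal S}$, there is a finite product $\mathcal R(\lambda)=\prod_j(1+t_j\lambda)/(1+t_j'\lambda)$, with $t_j,t_j'>0$, such that $\mathcal R(in)=\omega_n$ for all $n\in\mathcal S$.*

*Proof.* The attainable vectors form a subgroup of $(\mathbb C\setminus\{0\})^{\mathcal S}$. The logarithmic derivatives $(in/(1+int))_{n\in\mathcal S}$, $t>0$, span $\mathbb C^{\mathcal S}$ over $\mathbb R$. Indeed, a real linear form vanishing on all of them would give a relation among partial fractions in $t$ with the distinct poles $\pm i/n$.

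Choose values $t_j'$ that give a basis, and let each $t_j$ vary near $t_j'$. By the inverse function theorem the subgroup contains a neighborhood of the identity. The ambient group is connected, so the two groups coincide. ∎

**Proposition 4.** *For every $\gamma_0>0$, some system (8) with all $|g_k|\le\gamma_0$ $\eta$-reproduces $f$.*

*Proof.* Take the system (9) given by Proposition 3, and put
$$P_\varepsilon(\lambda)=\prod_{n\in\pm\mathcal S}(\lambda-in-\varepsilon\mu_n).$$
Fix a monic polynomial $Q_0$ with $2|\mathcal S|-1$ negative roots. Apply Lemma 3 with $\omega_n=b_nP_0'(in)/Q_0(in)$, and write $Q_0\mathcal R=Q/\tilde P$. The polynomials $Q$ and $\tilde P$ have negative roots and positive leading coefficients, and
$$\deg Q=\deg(P_0\tilde P)-1,\qquad \frac{Q(in)}{P_0'(in)\tilde P(in)}=b_n.$$
We perturb $Q$ so that its roots $-a_j$ are simple. This changes the $b_n$ slightly, which preserves the conclusion of Proposition 3 by §2.1.

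For a suitable $\gamma>0$, partial fractions give
$$\mathcal T_\varepsilon(\lambda):=\frac{P_\varepsilon\tilde P}{\gamma Q}=\lambda-a_0(\varepsilon)-\sum_j\frac{r_j(\varepsilon)}{\lambda+a_j},$$
with real coefficients that are continuous at $\varepsilon=0$. In (8), use $N_0$ copies of each rate $a_j$, each with coefficient $g=r_j(\varepsilon)/(N_0a_j^2)$. Fix $N_0$ so large that these coefficients are bounded by $\gamma_0$ for small $\varepsilon$.

The linear part of (8) then has characteristic polynomial proportional to $P_\varepsilon\tilde PQ^{N_0-1}$. Its eigenvalues are the simple eigenvalues $in+\varepsilon\mu_n$, together with fixed negative numbers. The transfer function from the forcing $w^2$ to $w$ is $1/\mathcal T_\varepsilon$, and its residue at $in+\varepsilon\mu_n$ tends to $\gamma b_n$.

Normalize the eigenvectors of the simple eigenvalues to have $w$-component one. Let $\varepsilon z_n/\gamma$ be the corresponding coordinates, and $\varepsilon V/\gamma$ the component in the complementary stable space. In the time $\varepsilon t$,
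$$z_n'=\frac{in}\varepsilon z_n+\mu_nz_n+b_n\Big(\sum_{n'\in\pm\mathcal S}z_{n'}+l(V)\Big)^2+o(1),\qquad V'=\varepsilon^{-1}\big(A^sV+o(1)\big),$$
where $l$ is linear and $A^s$ is a stable matrix. The near-identity substitution
$$z_n\mapsto z_n+\varepsilon\sum_{n'+n''\ne n}\frac{b_n\,z_{n'}z_{n''}}{i(n'+n''-n)}$$
removes the nonresonant quadratic terms in $z$. The result has the form (4), with $(\mathcal Lz)_n=inz_n$ and with $\mathcal F(\cdot,0)$ equal to (9). Lemma 1 completes the proof. ∎

### 4.3 Universality of the learning dynamics

**Theorem 1.** *Consider a two-driver traffic game with $\beta_1\ne\beta_2$ that satisfies (2), and let $\bar X$ be its rest point. Let $f$ be a smooth vector field on a closed manifold, and let $\eta>0$. One can add finitely many routes, leaving the Logit parameters and the old travel times unchanged, so that:*

*(a) each new route, used alone, is slower by more than $1/\eta$ than every old route used by both drivers;*

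*(b) the mean field dynamics $\eta$-reproduces $f$ on a manifold $K$;*

*(c) on $K$, the old estimates lie within $\eta$ of $\bar X$, and each driver takes the new routes with total probability less than $\eta$;*

*(d) from every initial state, the distance from the stochastic process to $K$ tends to zero with positive probability.*

*These properties persist under small changes of all travel times and Logit parameters.*

*Proof.* Proposition 1 adds a route $*$ and creates an admissible fold. Choose $\gamma_0>0$ with $[-\gamma_0,\gamma_0]\subset\mathcal I$, and take the system (8) given by Proposition 4. Proposition 2 realizes it by adding further routes and adjusting only $c_*$. Lemma 1 then gives (b).

Propositions 1 and 2 also give (a) and (c). They show in addition that on $K$ we have $x_*>y_*$, and $x_k<y_k$ for some other new route $k$. All these properties are open, and we deduce (d) from them.

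By [4, Theorem 7.3], it suffices to find a point of $K$ each of whose neighborhoods is visited with positive probability at arbitrarily late times. Every finite sequence of route choices has positive probability, so we only have to steer the estimates.

When $\delta_r>0$, rescale the estimates of route $r$ so that $c_r$ and $c_r+\delta_r$ become $0$ and $1$. Fix a target $(x^\circ,y^\circ)\in K$. Its rescaled coordinates lie in $(0,1)$, since along a bounded complete orbit they are weighted averages of past values of $q_r$ or $p_r$. When $\delta_r=0$, both target coordinates equal $c_r$.

Sending both drivers to one route moves their two estimates toward $1$ in the same proportion. Sending them to different routes moves the two corresponding estimates toward $0$. Since $\alpha_n\to0$ and $\sum\alpha_n=\infty$, at late times the following steps can be performed with any precision.

1. Raise the estimates of $k$ and $*$ nearly to $1$. With the other driver on an old route, lower $y_k$ to $(y_k^\circ-x_k^\circ)/(1-x^\circ_k)$ and $x_*$ to $(x_*^\circ-y_*^\circ)/(1-y^\circ_*)$.
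2. For each remaining route, raise both estimates and then lower each to its target. While lowering, keep driver 1 on $k$ or driver 2 on $*$. This does not affect $y_k$ or $x_*$.
3. Send driver 1 to $k$ and driver 2 to $*$ until $x_k$ and $y_*$ are nearly $0$.
4. Send both drivers to $k$ until $x_k=x_k^\circ$, and then to $*$ until $y_*=y_*^\circ$.

By the choice made in the first step, $y_k$ and $x_*$ also end at their targets. ∎

**Remark.** Condition (2) was used only for linear stability and in Lemma 2. The theorem therefore also holds, for Logit parameters $\beta_1\neq\beta_2$ of any size, at every linearly stable rest point with $\Delta>0$ and $\nu\delta_r^2p_rq_r<1$ for all $r$.

**Corollary 1.** *Every game as in Theorem 1 has an extension by strictly dominated routes with an attractor that contains no rest point, and on which every orbit has a positive Lyapunov exponent. From every initial state, with positive probability, the stochastic process approaches this attractor and does not converge. The same holds for all nearby games.*

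*Proof.* Let $f$ generate the geodesic flow of a closed hyperbolic surface. It has no zeros. Its product with a linear flow has an invariant expanding cone field around the unstable direction. Both properties survive errors that are smaller in $C^1$ than some $\eta>0$. This $\eta$ depends only on $f$, because the torus is flat. Apply Theorem 1, and recall that a limit of the process must be a rest point [4]. ∎

### 4.4 The case with four routes

Theorem 1 gives no bound on the number of routes. If we choose the original game and do not require an attractor, two dominated routes already produce chaos. We use one of the folds described in [9], together with the known scaling from a triple zero eigenvalue to the Michelson equation (see [17]).

**Theorem 2.** *There is a nonempty open set of games with two drivers and four routes, two of them strictly dominated, for which (1) has a hyperbolic invariant set that is a suspended horseshoe.*

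*Proof.* Take two routes $a,b$ with $\delta_a=6$ and $\delta_b=1$. Put $z_1=p_ap_b$, $z_2=q_aq_b$ and $\varkappa=c_a-c_b-1$. The rest point equations are
$$\varkappa+7q_a+\beta_1^{-1}\log(p_a/p_b)=0,\qquad \varkappa+7p_a+\beta_2^{-1}\log(q_a/q_b)=0.$$
We impose $p_a=1/10$ and $49\nu z_1z_2=1$, and let $q_b\to0$. Eliminating $\varkappa$ and $\beta_2$ leaves
$$\beta_1^{-1}\log9+49\beta_1z_1z_2\log(q_a/q_b)=7(q_a-1/10).$$
This has a solution with $\beta_1\to(\log9)/6.3$, and then $\beta_2\to\infty$.

When $49\nu z_1z_2=1$, condition (F1) holds by [9, §4.1]. The Jacobian of the two equations in $(p_a,q_a)$ is symmetric. Its null vector is $(1,-v)$, where
$$v=7\beta_2z_2=\frac1{7\beta_1z_1}\to\frac{10}{\log9}\neq1.$$
This gives (F3). Condition (F2) holds because
$$\frac{2p_a-1}{\beta_1z_1^2}-v^3\,\frac{2q_a-1}{\beta_2z_2^2}\to-\infty.$$
Moreover $m_1=0.3v$ and $m_2\to6$, which gives (F4). By (6), $\tau\sim v/q_b>0$. The left end of $\mathcal I$ therefore satisfies
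$$-\frac{\beta_2m_2^2}{4\tau}\to-\frac97<-1.$$
We fix a small $q_b$, so that $\mathcal I$ contains a neighborhood of $[-1,\infty)$.

Wilczak [25] proved, with computer assistance, that for some $c>0$ the Michelson equation
$$W'''+W'+\tfrac12W^2=c^2$$
has a Shilnikov homoclinic orbit. By Shilnikov's theorem [21], it then has a hyperbolic suspended horseshoe.

Take $a_1=1$ and a small $a_2>0$, and put
$$Q(\lambda)=(\lambda+a_1)(\lambda+a_2),\qquad P(\lambda)=\lambda^3+\varrho^2\lambda+\sqrt2\,c\varrho^3.$$
Define $a_0,g_1,g_2$ by $P/Q=\lambda-a_0-\sum_kg_ka_k^2/(\lambda+a_k)$. As $\varrho\to0$ we have $g_1\to-1/(1-a_2)$ and $g_2\to a_2/(1-a_2)$. So $g_1,g_2\in\mathcal I$ for small $a_2$ and $\varrho$.

Write $\partial=d/dt$. The substitution
$$w=Q(\partial)\zeta,\qquad v_1=a_1(\partial+a_2)\zeta,\qquad v_2=a_2(\partial+a_1)\zeta$$
is an invertible linear change of coordinates between (8) and the equation $P(\partial)\zeta=(Q(\partial)\zeta)^2$. Setting
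$$\zeta(t)=-\frac{\varrho^3}{2a_2^2}\big(W(\varrho t)-\sqrt2\,c\big)$$
turns the latter into the Michelson equation with an error $O(\varrho)$. Hence (8) has a horseshoe for small $\varrho$.

Now apply Proposition 2 with $N=2$. In the resulting system (4), cut off the slow field and the error terms outside a ball containing the horseshoe, and regard $u$ as a point of a large three-dimensional torus. The proof of Lemma 1 gives a normally attracting graph over this torus. On it the vector field is $C^1$-close to (8) inside the ball.

The horseshoe persists on this graph, within the region where nothing was cut off. It is hyperbolic in the whole space because the graph is normally attracting. It therefore also persists for all nearby games. ∎

## 5 Summary and future work

For two drivers with unequal Logit parameters, we have shown that dominated routes can replace guaranteed convergence by any prescribed smooth dynamics, up to a small error and additional phases. The potential of the game does not prevent this. If the leading factors $p_r$ and $q_r$ are deleted from (1), the entropy-perturbed potential decreases along orbits. The complexity thus comes from revising each estimate only as often as its route is used.

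The construction has several limitations. The attractor is local and small, the new routes have very large congestion jumps, and we give no useful lower bound for the probability in Theorem 1(d). We do not know whether the torus factor can be removed, or whether three routes suffice for a horseshoe.

The assumption $\beta_1\ne\beta_2$ is used in both Propositions 1 and 2, although the two parameters may be arbitrarily close. It would be interesting to decide whether the dynamics of identical drivers is also universal.
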